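# A Short Proof of Arrowhead Completeness for Maximal Ancestral Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Several maximal ancestral graphs may encode the same conditional independence relations. Ali, Richardson, Spirtes and Zhang showed that a small set of orientation rules, applied to any one of these graphs, finds exactly the arrowheads shared by all of them. We give a short proof of this theorem, allowing both latent and selection variables. The proof rests on a replacement lemma: on a path of colliders, vertices that the rules leave as possible ancestors of a set can be exchanged for true ancestors of that set. No graphical characterization of Markov equivalence is used, and the only result quoted is the moralization criterion for m-separation. The same argument shows that the rules return the essential graph whenever the equivalence class contains a DAG.

## 1 INTRODUCTION

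A directed acyclic graph (DAG) is generally not determined by the independence relations that it entails. The arrowheads that are determined form the *essential graph* (Andersson et al., 1997), which can be computed by the orientation rules of Meek (1995). When some variables are hidden or selected upon, the role of the DAG passes to a maximal ancestral graph (Richardson and Spirtes, 2002). Ali et al. (2005a) gave orientation rules for these graphs and proved them sound and arrowhead complete, with details in Ali et al. (2005b).

Zhang (2006, 2008) gave a proof for an equivalent set of rules, and added rules for tails. Claassen and Heskes (2011) obtained a logical characterization whose completeness is derived from that of Zhang's rules. Meek and Sadeghi (2026) represent equivalence classes in a larger family of graphs, using arrowheads defined by separation statements.

The proofs of Ali et al. and of Zhang follow the plan of Meek (1995), and have three substantial parts. First, every triangle in the output is shown to be *balanced*, by a case analysis of the rules that might have placed an offending arrowhead. Next, a suitable orientation of the output is shown to be ancestral and maximal. Finally, that orientation is shown to be equivalent to the input by appeal to a characterization of Markov equivalence, itself a substantial theorem (Spirtes and Richardson, 1996; Ali et al., 2009).

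The completeness proof below never asks which rule placed a given arrowhead, or when. It needs balance only for the colliders on a minimal collider path, where there are two short cases. This gives the replacement lemma, which shows directly that the oriented graph has the right m-separations. Maximality then follows with no further argument.

Section 2 fixes definitions. Section 3 introduces the joined graph and an induction principle for minimal collider paths. Section 4 states the rules and proves soundness, completeness and the result on essential graphs.

## 2 BACKGROUND

### 2.1 VERTEX RELATIONS

Graphs are finite, without loops or multiple edges. Each edge end is a tail or an arrowhead, so an edge is undirected, directed ($\to$) or bi-directed ($\leftrightarrow$). If $a\to b$, then $a$ is a *parent* of $b$.

A vertex $a$ is *anterior* to $b$ if there is a path from $a$ to $b$, possibly of length zero, each edge of which has a tail at its end nearer to $a$. If all these edges are directed, $a$ is an *ancestor* of $b$. We write $\mathrm{ant}(S)$ for the vertices anterior to some member of $S$, and $\mathrm{an}(S)$ for the ancestors of members of $S$. A subscript names the graph. An interior vertex of a path or walk is a *collider* if both of its edge ends there are arrowheads.

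**Definition 2.1** *A* link *is a path between two distinct vertices on which every interior vertex is a collider. A single edge is a link. Two vertices are* linked through $W$ *if some link between them has its interior in $W$. A link is* minimal *if its endpoints are not linked through any proper subset of its interior.*

A walk between distinct vertices whose interior vertices are all colliders can be reduced to a link, by cutting out the stretches between repeated vertices.

### 2.2 MAXIMAL ANCESTRAL GRAPHS

**Definition 2.2** *A graph is* ancestral *if (a) it has no directed cycle, (b) no bi-directed edge joins a vertex to one of its ancestors, and (c) there is no arrowhead at any endpoint of an undirected edge.*

By (c), a path witnessing anteriority is directed whenever its first vertex has an arrowhead. So in an ancestral graph:

> (∗) If the edge between $a$ and $b$ has an arrowhead at $b$, then $b$ is not anterior to $a$.

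Distinct vertices $x,y\notin Z$ are *m-connected* given $Z$ if some path between them has all its colliders in $\mathrm{an}(Z)$ and all its other interior vertices outside $Z$. Otherwise $Z$ *m-separates* them. A *maximal ancestral graph* (MAG) is an ancestral graph in which every non-adjacent pair is m-separated by some set.

We quote the analogue of the moralization criterion for DAGs. It does not assume maximality.

**Theorem 2.1** (Richardson and Spirtes, 2002, Theorem 3.18) *Let $x,y\notin Z$ be distinct vertices of an ancestral graph, and put $S=Z\cup\{x,y\}$. Then $x$ and $y$ are m-connected given $Z$ if and only if there is a sequence $x=u_0,\dots,u_n=y$ in $\mathrm{ant}(S)\setminus Z$ whose consecutive terms are linked through $\mathrm{ant}(S)$.*

Taking $n=1$ gives the familiar fact about inducing paths:

> (†) In a MAG, vertices $s,t$ that are linked through $\mathrm{an}(\{s,t\})$ are adjacent.

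### 2.3 MARKOV EQUIVALENCE

Graphs with the same m-separations are *Markov equivalent*. For a MAG $\mathcal G$, let $[\mathcal G]$ be the set of MAGs equivalent to it. They all have the same adjacencies, namely the pairs that no set m-separates.

**Definition 2.3** *A path $\langle q_0,\dots,q_p,b,c\rangle$, $p\ge0$,* discriminates *$b$ if $q_0$ is not adjacent to $c$, and each of $q_1,\dots,q_p$ is a collider on the path and a parent of $c$. When $p=0$ the path is called an* unshielded triple.

The next lemma is standard.

**Lemma 2.1** *Let $\pi=\langle q_0,\dots,q_p,b,c\rangle$ discriminate $b$ in a MAG $\mathcal G$, and let $q_1,\dots,q_p$ also be colliders on $\pi$ in $\mathcal G^*\in[\mathcal G]$. Then $\pi$ discriminates $b$ in $\mathcal G^*$, and $b$ is a collider on $\pi$ in both graphs or in neither.*

**Proof**: Let $Z$ m-separate $q_0$ and $c$, and suppose inductively that $q_1,\dots,q_{i-1}\in Z$, where $1\le i\le p$. The path $\langle q_0,\dots,q_i,c\rangle$ can be blocked only at $q_i$. In $\mathcal G$ this vertex is a non-collider on it, so $q_i\in Z$. It must then be a non-collider in $\mathcal G^*$ too, so $q_i\to c$ there. Finally, $\pi$ can be blocked only at $b$, so in either graph $b$ is a non-collider exactly when $b\in Z$. □

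## 3 JOINED GRAPHS AND MINIMAL LINKS

**Definition 3.1** *The* join *of a family of graphs with the same adjacencies has those adjacencies, and has an arrowhead exactly where every member has one. The join of $[\mathcal G]$ is written $\sup[\mathcal G]$. The* essential graph *of a DAG is the join of the DAGs equivalent to it.*

We will compare graphs through their minimal links, following the use of minimal collider paths by Zhao et al. (2005). The next lemma allows induction over the colliders of such a path. It is a form of the known fact that these colliders "have order" (see Ali et al., 2009; Venkateswaran and Perković, 2024).

**Lemma 3.1** *Let $X$ be a non-empty set of interior vertices of a minimal link $\langle v_0,\dots,v_n\rangle$ in a MAG. Some $b\in X$ is discriminated by a subpath of the link, read in one of the two directions, whose interior contains no other member of $X$.*

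**Proof**: By minimality, every chord of the link has a tail at an interior vertex. By (c), every chord is therefore a directed edge out of an interior vertex.

We first find a subpath discriminating any given interior vertex $v_i$. If $v_{i-1}$ and $v_{i+1}$ are not adjacent, take the triple. Otherwise, by symmetry, let $v_{i-1}$ be interior and a parent of $v_{i+1}$. Take the least $j\ge0$ such that $v_{j+1},\dots,v_{i-1}$ are parents of $v_{i+1}$. By the choice of $j$, a chord between $v_j$ and $v_{i+1}$ would have to be $v_{i+1}\to v_j$. But $v_{j+1}\to v_{i+1}\to v_j$ contradicts (∗). Hence $\langle v_j,\dots,v_{i+1}\rangle$ discriminates $v_i$.

Fix such a subpath for each member of $X$, and suppose that each has another member of $X$ in its interior. The subpath for the first member then extends to the right, and that for the last extends to the left. So there are successive members $v_k,v_i$ of $X$, with $k<i$, each interior to the other's subpath.

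Thus $v_k,\dots,v_{i-1}$ are parents of $v_{i+1}$, and $v_i$ is a parent of $v_{k-1}$. By (†), there is a chord between $v_{k-1}$ and $v_{i+1}$. It is directed, so either $v_k\to v_{i+1}\to v_{k-1}$ or $v_i\to v_{k-1}\to v_{i+1}$. Both contradict (∗). □

## 4 CONSTRUCTING $\sup[\mathcal G]$

Fix a MAG $\mathcal G$. The rules of Ali et al. (2005a) add arrowheads to a graph $\mathcal H$. We write $a\Rightarrow b$ when $\mathcal H$ has an edge between $a$ and $b$ with an arrowhead at $b$, whatever the end at $a$ may be.

**Orientation Rules**

- **(S1)** Give $\mathcal H$ the adjacencies of $\mathcal G$ and no arrowheads.
- **(S2)** For each unshielded collider $\langle a,b,c\rangle$ of $\mathcal G$, put $a\Rightarrow b\Leftarrow c$.
- **(S3)** If $\langle q_0,\dots,q_p,b,c\rangle$, $p\ge1$, discriminates $b$ in $\mathcal H$, and $b$ is a collider on it in $\mathcal G$, put $q_p\Rightarrow b\Leftarrow c$.
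- **(S4)** If $\mathcal H$ has an unshielded collider $\langle a,b,c\rangle$ and a non-collider $\langle a,w,c\rangle$, with $w$ adjacent to $b$, put $w\Rightarrow b$.
- **(S5)** Suppose that $b$ is a non-collider in $\mathcal G$ on (i) an unshielded triple $\langle a,b,c\rangle$ with $a\Rightarrow b$, or (ii) a path $\langle q_0,\dots,q_p,b,c\rangle$, $p\ge1$, that discriminates $b$ in $\mathcal H$. Then:
  - **(S5a)** put $b\Rightarrow c$;
  - **(S5b)** if $z\Rightarrow b$ and $z$ is adjacent to $c$, put $z\Rightarrow c$;
  - **(S5c)** if $c\Rightarrow z$ and $z$ is adjacent to $b$, put $b\Rightarrow z$.
- **(S6)** Repeat (S3)–(S5) for as long as they add arrowheads.

While the rules run, an end that has not yet received its arrowhead must not be mistaken for a tail. So "discriminates in $\mathcal H$" is understood to require that the tails of the edges $q_i\to c$ are also tails in $\mathcal G$. This holds automatically if (S3) treats the shorter paths $\langle q_0,\dots,q_i,c\rangle$ first. Zhang (2008) ensures it by giving undecided ends a separate mark.

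**Theorem 4.1** (Soundness) *Every arrowhead of $\mathcal H$ is present in every $\mathcal G^*\in[\mathcal G]$. Whenever (S5) applies, $b\to c$ in every such $\mathcal G^*$.*

**Proof**: Use induction on the applications of the rules. The hypothesis makes Lemma 2.1 applicable to the paths in (S2), (S3) and (S5). This settles (S2) and (S3).

In (S4), the triple $\langle a,w,c\rangle$ was not oriented by (S2), so it is a non-collider in $\mathcal G$ and hence in $\mathcal G^*$. A tail at $b$ towards $w$ would make $b$ anterior to $a$ or $c$, contrary to (∗).

In (S5), $b$ is a non-collider in $\mathcal G^*$. In case (i) this gives $b\to c$ at once. In case (ii), $b$ is anterior to $c$, directly or through $q_p$. By (∗) its edge to $c$ has a tail at $b$, and that edge is directed because $c$ has a parent. Finally, a tail in place of the new arrowhead would make $b$ anterior to $z$ in (S5b), and $z$ anterior to $c$ in (S5c), contrary to (∗). □

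### 4.1 REPLACING COLLIDERS

From now on $\mathcal H$ is the final output. Write $a\rightsquigarrow b$ if $a$ and $b$ are adjacent and their edge has no arrowhead at $a$ in $\mathcal H$. For adjacent vertices, exactly one of $a\rightsquigarrow b$ and $b\Rightarrow a$ holds. The set $\mathrm{ant}_{\mathcal H}(S)$ consists of the vertices with a $\rightsquigarrow$-path to $S$. By soundness it contains $\mathrm{ant}_{\mathcal G}(S)$.

Say that $b\to c$ is *confirmed* if (S5) applies to it. It is then a directed edge of both $\mathcal G$ and $\mathcal H$. Call a path $\langle q_0,\dots,q_p,b,c\rangle$ with non-adjacent endpoints *ready* if either

- $p=0$ and $q_0\Rightarrow b$; or
- $p\ge1$, and each $q_i$ with $i\ge1$ is a collider on the path in $\mathcal H$, with $q_i\to c$ confirmed.

According as $b$ is or is not a collider in $\mathcal G$, rules (S2), (S3) and (S5) give:

> (R) On a ready path, either $q_p\Rightarrow b\Leftarrow c$, or $b\to c$ is confirmed.

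**Lemma 4.1** *Let $\langle q_0,\dots,q_p\rangle$, $p\ge1$, be a path on which all edge ends at $q_1,\dots,q_p$ are arrowheads of $\mathcal H$, and let $q_p\rightsquigarrow w$. Unless $q_p\to w$ is confirmed, there is an $i<p$ such that $q_{i+1}\rightsquigarrow w$, the vertex $q_i$ is adjacent to $w$, and either $i=0$ or $w\Rightarrow q_i$.*

**Proof**: Take the least $i\ge0$ such that $q_m\rightsquigarrow w$ for all $m>i$. Since $q_i\Rightarrow q_{i+1}$, we have $w\ne q_i$. If $q_i$ is adjacent to $w$, then $i$ is as required. Otherwise, for $m=i+1,\dots,p$ in turn, the path $\langle q_i,\dots,q_m,w\rangle$ is ready, and (R) confirms $q_m\to w$. □

Part (ii) of the next lemma is the only case of balance that we need.

**Lemma 4.2** *Let $a,b,c$ be consecutive vertices of a minimal link in $\mathcal G$. Then:*

*(i) $a\Rightarrow b\Leftarrow c$;*

*(ii) if $b\rightsquigarrow w$, then $z\Rightarrow w$ for each $z\in\{a,c\}$ that is adjacent to $w$.*

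**Proof**: Suppose not, and apply Lemma 3.1 to the interior vertices at which the statement fails. We obtain such a vertex $b$, discriminated by a subpath $\langle q_0,\dots,q_p=a,b,c\rangle$, with the statement true at $q_1,\dots,q_p$. We show that it is true at $b$ as well.

For $1\le m\le p$, apply Lemma 4.1 to $\langle q_0,\dots,q_m\rangle$ with $w=c$. No index $i$ qualifies, since $q_0$ is not adjacent to $c$ and the other $q_i$ are parents of $c$ in $\mathcal G$. So each $q_m\to c$ is confirmed. The subpath is therefore ready, and (i) follows from (R).

Now let $b\rightsquigarrow w$. If $b\to w$ is confirmed, (S5b) gives (ii), so assume that it is not. Then $w$ is adjacent to both $a$ and $c$, since otherwise (R) would confirm it.

*Case $p=0$.* Since $b\rightsquigarrow w$, rule (S4) shows that $\langle a,w,c\rangle$ is a collider in $\mathcal H$. This is (ii).

*Case $p\ge1$.* The edge $w\to c$ is not confirmed, since (S5c) would then give $w\Rightarrow b$. In particular, $w$ is none of the $q_m$. Apply Lemma 4.1 to $\langle q_0,\dots,q_p,b\rangle$ to obtain an index $i\le p$. If $i\ge1$, then $w\Rightarrow q_i$. If $i=0$, then $q_0\Rightarrow w$, by (ii) at $q_1$. Either way $\langle q_0,\dots,q_i,w,c\rangle$ is ready, so (R) gives $c\Rightarrow w$. As $a\to c$ is confirmed, (S5c) gives $a\Rightarrow w$. □

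**Lemma 4.3** (Replacement) *For any set $S$, two vertices linked in $\mathcal G$ through $\mathrm{ant}_{\mathcal H}(S)$ are linked in $\mathcal G$ through $\mathrm{an}_{\mathcal G}(S)$.*

**Proof**: Let $d(v)$ be the length of a shortest $\rightsquigarrow$-path from $v$ to $S$. Among the links through $\mathrm{ant}_{\mathcal H}(S)$ between the two vertices, choose one minimizing the sum of $1+d(v)$ over its interior. This link is minimal. Let $b\notin S$ be an interior vertex, and let
$$b=u_0\rightsquigarrow u_1\rightsquigarrow\dots\rightsquigarrow u_k\in S$$
be a shortest $\rightsquigarrow$-path to $S$. It suffices to confirm every edge of this path.

Suppose that $b\to u_1$ is not confirmed, and put $w=u_1$. Apply Lemma 4.1 to the part $\langle q_0,\dots,q_p=b\rangle$ of the link running from one endpoint to $b$. For the resulting $i$, Lemma 4.2(ii) at $q_{i+1}$ gives $q_i\Rightarrow w$. So the walk $\langle q_0,\dots,q_i,w\rangle$ has only colliders in its interior and ends in an arrowhead at $w$. Do the same from the other endpoint, join the two walks at $w$, and reduce to a link. The interior has lost $b$ and gained at most $w$. As $d(w)<d(b)$, this contradicts our choice.

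Next suppose that $u_{j-1}\to u_j$ is confirmed, with $j<k$. If $u_{j-1}$ and $u_{j+1}$ were adjacent, then $u_{j+1}\Rightarrow u_{j-1}$, because the path is shortest. Rule (S5b) would give $u_{j+1}\Rightarrow u_j$, which is false. Hence $\langle u_{j-1},u_j,u_{j+1}\rangle$ is ready, and (R) confirms $u_j\to u_{j+1}$. □

### 4.2 COMPLETENESS

Write $a\preceq b$ if $a$ is anterior to $b$ in $\mathcal H$. The *blocks* are the equivalence classes of the relation $a\preceq b\preceq a$. On an edge between $a$ and $b$, call the end at $b$ *firm* if $b\not\preceq a$. A firm end is an arrowhead of $\mathcal H$, and hence of $\mathcal G$. Firmness depends only on the blocks of $a$ and $b$. Keeping just the arrowheads that agree with anteriority is also the idea behind the anterial graphs of Sadeghi (2016).

**Corollary 4.1** *If $b$ is a collider on a path $\langle q_0,\dots,q_p,b,c\rangle$ that discriminates it in $\mathcal G$, then both ends at $b$ on the path are firm. Hence, on a minimal link of $\mathcal G$, all ends at interior vertices are firm.*

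**Proof**: If $b\preceq q_p$ or $b\preceq c$, the path is a link through $\mathrm{ant}_{\mathcal H}(\{q_0,c\})$. Lemma 4.3 and (†) then make $q_0$ and $c$ adjacent, a contradiction. The second assertion follows from Lemma 3.1 with $X=\{b\}$. □

**Corollary 4.2** *If the edge between $a$ and $b$ is firm at $b$, then $a$ is adjacent to every vertex in the block of $b$.*

**Proof**: The vertex $a$ is outside the block. If some vertex of the block is not adjacent to $a$, a $\rightsquigarrow$-path from it to $b$ stays in the block and contains an edge $u\rightsquigarrow v$ with only $v$ adjacent to $a$. Since $v\not\preceq a$, we have $a\Rightarrow v$. Since $v\preceq u$, Corollary 4.1 shows that the unshielded triple $\langle a,v,u\rangle$ is a non-collider in $\mathcal G$. So (S5a) gives $v\Rightarrow u$, contradicting $u\rightsquigarrow v$. □

An ordering of the vertices of a graph is *perfect* if the earlier neighbours of each vertex form a clique. The following fact is classical (see Tarjan and Yannakakis, 1984).

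**Lemma 4.4** *A graph with a perfect ordering has one that begins with any prescribed clique $C$.*

**Proof**: Use induction on the number of vertices. Let $v$ be last in a perfect ordering, so that its neighbours form a clique $N$. If $v\notin C$, order the other vertices beginning with $C$, and append $v$. If $v\in C$, order the other vertices beginning with $N$, insert $v$ after $N$, and rearrange the clique $N\cup\{v\}$ so that $C$ comes first. □

**Theorem 4.2** (Arrowhead completeness) *For every MAG $\mathcal G$, the rules return $\mathcal H=\sup[\mathcal G]$.*

**Proof**: Fix a vertex $r$. By Theorem 4.1, it suffices to find $\mathcal G'\in[\mathcal G]$ in which every arrowhead at $r$ is firm. We use essentially the orientation of Meek (1995) and Ali et al. (2005a). Give $\mathcal G'$ the adjacencies of $\mathcal G$, oriented as follows.

- On an edge between different blocks, put arrowheads exactly at the firm ends. There is at least one.
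- If a block contains an undirected edge of $\mathcal G$, leave all its edges undirected.
- In any other block, direct the edges from earlier to later vertices in a perfect ordering of the block. If the block contains $r$, let the ordering begin with $r$.

To see that these orderings exist, order the block so that parents in $\mathcal G$ precede their children. Each of its edges then has an arrowhead in $\mathcal G$ at its later end. No edge within a block has a firm end, so by Corollary 4.1 the block contains no unshielded collider. The ordering is therefore perfect, and Lemma 4.4 lets us choose the first vertex.

Every arrowhead of $\mathcal G'$ at $r$ is firm. No tail of $\mathcal G'$ is firm, so anteriority in $\mathcal G'$ implies $\preceq$. We show in four steps that $\mathcal G'\in[\mathcal G]$.

I. *$\mathcal G'$ is ancestral.* A directed cycle would lie in one block, where the ordering excludes it. Both ends of a bi-directed edge are firm, so neither endpoint is an ancestor of the other. An undirected edge of $\mathcal G'$ lies in a block containing an endpoint $u$ of an undirected edge of $\mathcal G$. An arrowhead of $\mathcal G'$ at this block would be firm, and Corollary 4.2 would give a firm end at $u$. This is impossible by (c) for $\mathcal G$.

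II. *On a minimal link of $\mathcal G'$, all ends at interior vertices are firm.* Let $a,b,c$ be consecutive on the link, and suppose that the arrowhead from $a$ at $b$ is not firm. Then $a\to b$ within a block, so $a$ is an endpoint of the link. If $c$ is in the same block, then likewise $c\to b$ and $c$ is the other endpoint. The perfect ordering makes $a$ and $c$ adjacent. If $c$ is in another block, Corollary 4.2 makes $c$ adjacent to $a$, by an edge with the same end at $c$ as its edge to $b$. In both cases $b$ can be omitted from the link, contrary to minimality.

Firm ends are arrowheads of both graphs. So, by this step and Corollary 4.1, *$\mathcal G$ and $\mathcal G'$ link the same pairs through any given set.*

III. *Lemma 4.3 holds with $\mathcal G'$ in place of $\mathcal G$.* Take a minimal link of $\mathcal G'$ through $\mathrm{ant}_{\mathcal H}(S)$. Its ends at interior vertices are firm. By Corollary 4.2, replacing an interior vertex $b$ by any vertex of its block gives a walk with the same property. So it suffices to find a member of $\mathrm{an}_{\mathcal G'}(S)$ in the block of $b$.

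Follow a $\rightsquigarrow$-path from $b$ to $S$. When it changes block along $u\rightsquigarrow v$, the end at $v$ is firm and the end at $u$ is not. By Corollary 4.2, $u$ is a parent in $\mathcal G'$ of every vertex in the block of $v$. Hence the last vertices of the path in its successive blocks form a directed path of $\mathcal G'$ to $S$.

IV. *$\mathcal G$ and $\mathcal G'$ have the same m-separations.* Let $x$ and $y$ be m-connected given $Z$ in one of the two graphs, and call the other graph $\mathcal M$. Put $S=Z\cup\{x,y\}$ and $A=\mathrm{ant}_{\mathcal H}(S)$. By Theorem 2.1 and step II, there is a sequence $x=u_0,\dots,u_n=y$ in $A\setminus Z$ whose consecutive terms are linked in $\mathcal M$ through $A$. Take a shortest one. By Lemma 4.3 or step III, choose the links through $\mathrm{an}_{\mathcal M}(S)$, and join them into a walk.

No $u_i$ with $0<i<n$ is a collider on this walk, since it could then be dropped from the sequence. So we can leave $u_i$ along the walk by an edge with a tail at $u_i$. By (c), each non-collider that we then reach has a tail on its onward edge. Thus $u_i$ is anterior to a collider or an endpoint of the walk, and so $u_i\in\mathrm{ant}_{\mathcal M}(S)$. Theorem 2.1 shows that $x$ and $y$ are m-connected given $Z$ in $\mathcal M$.

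The ancestral graph $\mathcal G'$ has the adjacencies and the m-separations of $\mathcal G$. It is therefore maximal, and belongs to $[\mathcal G]$. □

**Theorem 4.3** *If $[\mathcal G]$ contains a DAG $\mathcal D$, then $\sup[\mathcal G]$ is the essential graph of $\mathcal D$.*

**Proof**: We may take $\mathcal G=\mathcal D$. The graphs $\mathcal G'$ constructed above then have no undirected edges. They have no bi-directed edges either, since firm ends are arrowheads of $\mathcal D$. So every arrowhead absent from $\sup[\mathcal G]$ is absent from some DAG equivalent to $\mathcal D$. The converse holds because these DAGs belong to $[\mathcal G]$. □

## 5 CONCLUSIONS

We have derived the soundness and arrowhead completeness of the rules of Ali et al. (2005a), and their agreement with the essential graph, from the moralization criterion alone. The replacement lemma does two jobs. It shows that the arrowheads at colliders of minimal links survive the reorientation, and it transfers m-connection between the two graphs.

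Two known results follow at once. First, every arrowhead of $\mathcal H$ at $r$ is present in $\mathcal G'$, and is therefore firm. Since $r$ was arbitrary, no triangle has $a\Rightarrow b\rightsquigarrow w\rightsquigarrow a$. This is the balance lemma from which the earlier proofs start. Second, Corollary 4.1 and soundness show that a collider discriminated by any path of a MAG is present throughout its equivalence class. This was conjectured by Ali et al. (2009) and proved by Venkateswaran and Perković (2024). The completeness of Zhang's additional rules for tails is a separate theorem, which we have not addressed.
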